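# One sample per context: the cost of estimating the shared part of multiple sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract** In cohort data, every subject may have its own dependency network and yet be measured only once. This is the extreme case of the SIMULE model of Wang, Singh and Qi, in which each of $K$ precision matrices is a shared sparse part plus an individual sparse part. Known guarantees either need many samples per context or forbid individual edges outside the shared graph. We ask how many one-sample contexts are needed to learn the shared part. Suppose that each of the $p$ nodes has at most $s$ individual edges in a typical context, and that each entry is individual in at most a small constant fraction of the contexts. Then $K=\exp(\Theta((\log p)^s))$ contexts are necessary and sufficient. The upper bound is attained by a new estimator, SOLO, which tests the constraint of SIMULE without estimating any covariance matrix. We also determine how exactly the shared part must be shared. Perturbations of size $c(\log p)^{-s}$ are harmless, while perturbations of size $C(\log p)^{-s}$ make the shared graph non-identifiable.

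**Keywords** Graphical model · Multi-task learning · Sample complexity · Identifiability

## List of symbols

| | |
|---|---|
| $p$, $K$ | Numbers of variables and of contexts |
| $\Sigma$, $\Omega$ | Covariance and precision matrix of a context |
| $\Omega_S$, $\Omega_I$, $\Omega_E$ | Shared part, individual part, perturbation |
| $d$, $s$ | Row sparsity of $\Omega_S$ and of $\Omega_I$ |
| $\alpha$ | Bound on how often an entry is individual |
| $M$, $\theta$, $\delta$ | Eigenvalue bound, target accuracy, bound on $\Omega_E$ |
| $L$, $A$ | $\log p$ and $\log(1/\alpha)$ |
| $P_\pi$ | Law of one sample from the population $\pi$ |

## 1 Introduction

A Gaussian graphical model joins two variables when the corresponding entry of the precision matrix is nonzero. For data from several contexts, SIMULE (Wang et al. 2017) writes the $i$th precision matrix as

$$\Omega^{(i)}=\Omega_S+\Omega_I^{(i)},\qquad i=1,\dots,K,\tag{1}$$

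with both parts sparse. Its authors mention studies in which the contexts are individual subjects. They also state an error rate that improves with the total sample size $n_{tot}=\sum_i n_i$, although their conditions require every $n_i$ to grow with $p$.

These two points suggest a question: **can the shared part be learned from one sample per context, and how many contexts does that take?** The case $n_i=1$ is the setting of sample-specific gene networks (Kuijjer et al. 2019). It also describes aggregated data whose context labels are lost. No individual part can be estimated here. Pooling fails too, because a common neighbor of two nodes that changes from context to context looks like a shared edge in the pooled covariance.

Without individual parts, order $\log p$ samples suffice. This paper finds the answer with individual parts, through the following contributions.

- *Sample complexity* We prove matching bounds
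$$\log K\asymp(\log p)^s/(\log(1/\alpha))^{s-1}.$$
For constant $\alpha$ and $s=2$, the number of contexts needed is already $p^{\Theta(\log p)}$.
- *New estimator* The upper bound comes from SOLO (the Shared part from One sample per context by LOcalized exponentials). It requires neither incoherence nor a minimum strength of the individual edges.
- *Identifiability threshold* Entrywise estimation of the shared part tolerates perturbations up to order $(\log(1/\alpha)/\log p)^s$, and no more.
- *Source of the cost* Polynomially many contexts suffice when all individual edges are strong. The superpolynomial cost is caused by weak edges at separated scales.

## 2 Method: SOLO

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_2$ for the spectral norm. The total variation norm of a signed measure is $\|\cdot\|$ and is called its mass. The point mass at $a$ is $[a]$.

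### 2.1 Background: the SIMULE constraint

SIMULE extends CLIME (Cai et al. 2011). For column $j$, it seeks a shared vector $\beta$ and individual vectors $\gamma^{(i)}$ of small $\ell_1$ norm such that

$$\|\Sigma^{(i)}(\beta+\gamma^{(i)})-e_j\|_\infty\le\lambda,\tag{2}$$

with sample covariances in place of $\Sigma^{(i)}$. We keep the constraint, but we can only test it on average over the contexts.

### 2.2 The one-sample model

The matrices $\Omega^{(i)}$ in Eq. (1) are drawn independently from a population $\pi$. We observe one vector $x^{(i)}\sim N(0,(\Omega^{(i)})^{-1})$ from each. The class $\mathcal U(\alpha,0)$ consists of the populations that satisfy three conditions.

**(C1)** The eigenvalues of $\Omega$ lie in $[1/M,M]$ almost surely.

**(C2)** $\Omega_S$ is deterministic and symmetric, with at most $d$ nonzero off-diagonal entries per row.

**(C3)** Each entry of $\Omega_I$ is nonzero with probability at most $\alpha$. Each row of $\Omega_I$ has more than $s$ nonzero entries with probability at most $\alpha$.

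Every node may therefore have individual edges in every context. The goal is an estimate with $\|\hat\Omega_S-\Omega_S\|_\infty<\theta$. If all shared edges have weight at least $2\theta$ in absolute value, thresholding this estimate recovers the shared graph.

### 2.3 Localized exponentials

Let $c_1$ be a small constant and $C_1$ a large one; both are fixed in Sect. 6. For levels $l=0,\dots,s$, put

$$\omega_l=A\Big(\frac{C_1L}{A}\Big)^l,\qquad \tau_0=\infty,\qquad \tau_{l+1}^2=\frac{c_1A}{\omega_l},\qquad \delta_*=\tau_{s+1}^2 .$$

An *index* consists of a node $j$, a set $\mathcal N\ni j$ of at most $2d+1$ nodes, a level $l$, and a vector $\beta\in(\delta_*\mathbb Z)^p$ supported on $\mathcal N$ with $\|\beta\|_\infty\le M+2$. Write $\omega=\omega_l$.

For $l\ge1$, let $\Gamma$ be the set of vectors $\gamma\in(\omega^{-1/2}\mathbb Z)^p$ that vanish on $\mathcal N$ and have at most $s$ nonzero entries, each of modulus in $[\tau_l,M+2]$. Set

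$$\lambda=\frac{\tau_l}{12M\sqrt s},\qquad \sigma^2=\frac{800sM}{\omega},\qquad \psi(y)=\min\{1,(|y|/\lambda-2)_+\},$$

and define the entire functions

$$\bar\psi(w)=\frac1{\sqrt\pi\,\sigma}\int\psi(y)e^{-(w-y)^2/\sigma^2}dy,\qquad H=1-\bar\psi^{\,2s}.$$

On the real line, $H$ is nearly 1 on $[-\lambda,\lambda]$ and nearly 0 outside $[-4\lambda,4\lambda]$. For $\gamma\in\Gamma$ with support $T$, let

$$\Phi_\gamma(w)=\prod_{k\in T}e^{-w_k^2/\sigma^2}\prod_{k\notin\mathcal N\cup T}H(w_k).$$

For $l=0$, take $\Gamma=\{0\}$ and $\Phi_0=1$. With $t=\beta+\gamma$, the statistic of the index is

$$f_z(x)=\sum_{\gamma\in\Gamma}e^{\mathrm iz\,t^Tx}\,\Phi_\gamma\Big(\frac{x}{\mathrm iz}\Big),\qquad z\in\mathbb C,\quad \tfrac12\sqrt\omega\le|z|\le4\sqrt\omega.\tag{3}$$

For $X\sim N(0,\Sigma)$, Lemma 1 shows that

$$\mathbb Ef_z(X)=\sum_{\gamma\in\Gamma}e^{-z^2t^T\Sigma t/2}\,a_\gamma(z),\qquad a_\gamma(z)=\mathbb E\,\Phi_\gamma\Big(\Sigma t+\frac X{\mathrm iz}\Big).\tag{4}$$

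So $\Phi_\gamma$ is applied to one sample, but in expectation it acts on a slightly blurred copy of $\Sigma t$. It tests Eq. (2) on the coordinates outside $\mathcal N$.

### 2.4 The estimator

Let $R_l=\{z:\arg z=\pm\pi/4,\ \sqrt{\omega_l}\le|z|\le3\sqrt{\omega_l}\}$. For two laws on $\mathbb R^p$, put

$$D(P,P')=\max_{\text{indices}}\ \sup_{z\in R_l}\Big|\int f_z\,dP-\int f_z\,dP'\Big|.$$

**Algorithm 1 (SOLO)**

1. Form the empirical law $\hat P$ of $x^{(1)},\dots,x^{(K)}$.
2. Find a population $\hat\pi$ in the model class with $D(P_{\hat\pi},\hat P)<\alpha/2$.
3. Return the shared part of $\hat\pi$, or $I$ if there is no such population.

Restricting step 2 to a countable $D$-dense subset of the class makes the estimator measurable. We use SOLO to determine the sample complexity and make no claim about its running time.

## 3 Method variation: approximately shared parts

Shared weights may not be exactly equal across subjects. Let $\mathcal U(\alpha,\delta)$ be defined by (C1)–(C3), with Eq. (1) replaced by

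$$\Omega=\Omega_S+\Omega_I+\Omega_E,\qquad\|\Omega_E\|_2\le\delta .$$

The random matrix $\Omega_E$ may be dense. SOLO is unchanged, except that step 2 searches $\mathcal U(\alpha,\delta_*)$. We analyze this version throughout.

## 4 Related work

### 4.1 Shared and individual parameters

Lee and Liu (2015) also fit common and unique parts by constrained $\ell_1$ minimization. For regression, sparse task-specific deviations are studied by Asiaee et al. (2018), Huang et al. (2023) and Li and Li (2026). These guarantees, like that of SIMULE, need a sample size per task that grows with the dimension. We use none of them.

### 4.2 Few samples per task

The closest result is due to Zhang et al. (2021). They recover a common graph from order $\log p$ samples in total, however these are split among tasks. They assume that the individual parts are supported inside the common graph, and that the average covariance is close to the common one. Wang and Honorio (2021) treat regression under a similar support condition. Aliakbarpour et al. (2024) study shared representations with few samples per task. To our knowledge, no bound was known for model (1) with $n_i=1$ and freely placed individual edges.

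### 4.3 Tools used here

Empirical characteristic functions were used to estimate a null distribution by Cai and Jin (2010) and Kotekal and Gao (2024), and at complex arguments by Jin et al. (2010). Finding an empty range of scales by pigeonhole is familiar from Moitra and Valiant (2010). Hiding common neighbors at random positions appears in the lower bounds of Ren et al. (2015).

Our lower bound uses the fact that a Gaussian density satisfies a wave equation in its covariance entries, which follows from the identity of Plackett (1954). It is inspired by the instability of timelike Cauchy problems (John 1960), and it uses Ehrenpreis cutoffs (Hörmander 1983). What we add is the statistic (3) and the repeated erasure of edges in Sect. 6.4.

## 5 Theoretical analysis

Fix integers $d,s\ge1$, a number $M\ge4$, and $0<\theta\le\theta_0$, where $\theta_0$ depends only on $s$. The positive constants $c,C,\alpha_0,p_0$ depend only on $(d,s,M,\theta)$. We always assume $p\ge p_0$.

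### 5.1 Upper bound

In this subsection $1/p\le\alpha\le\alpha_0$, so that $1\le A\le L$. At a level $l\ge1$, write $b=(\Sigma t)_{\mathcal N^c}$ and $\eta=e^{-\lambda^2/2\sigma^2}$. The ratio $\lambda^2/\sigma^2$ is a fixed multiple of $c_1C_1L$. We take $C_1$ large enough that $\eta\le p^{-2s-4}$.

**Lemma 1** *Let $\Sigma$ have eigenvalues in $[1/M,M]$. For every index and every $z$ as in Eq. (3), the identity (4) holds, and:*

*(a) $\sum_\gamma|a_\gamma(z)|\le C$;*

*(b) if $l\ge1$, $z$ is real and $\|b\|_\infty\le\lambda$, then $\operatorname{Re}a_\gamma(z)\ge e^{-2|b|^2/\sigma^2}-Cp\eta$;*

*(c) $\mathbb E|f_z(X)|^2\le e^{C\omega_s}$.*

Part (a) is the main point. The sum can have about $p^s$ terms, yet every context has bounded total weight.

**Lemma 2** *If $\pi,\pi'\in\mathcal U(\alpha,\delta_*)$ and $\|\Omega_S-\Omega_S'\|_\infty\ge\theta$, then $D(P_\pi,P_{\pi'})>\alpha$.*

**Theorem 1** *Let $1/p\le\alpha\le\alpha_0$ and $\delta\le c(A/L)^s$. If $K\ge\exp(CL^s/A^{s-1})$, then for every population in $\mathcal U(\alpha,\delta)$, SOLO satisfies $\|\hat\Omega_S-\Omega_S\|_\infty<\theta$ with probability at least $1-1/p$.*

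**Corollary 1** *Restrict the class to populations in which every nonzero entry of $\Omega_I$ has modulus at least a constant $\tau$. Then Theorem 1 holds with $K\ge p^C$, where the constants also depend on $\tau$.*

### 5.2 Lower bound

**Theorem 2** *Let $p^{-c}\le\alpha\le1/3$. There are populations $\pi^0,\pi^1\in\mathcal U(\alpha,0)$ such that:*

- *the shared graph of $\pi^0$ is empty;*
- *the shared graph of $\pi^1$ is a single edge of weight at least $2\theta$;*
- $\|P_{\pi^0}-P_{\pi^1}\|\le\exp(-cL^s/A^{s-1})$.

*In every context of these populations, each node has at most $s+1$ individual edges.*

Let $K^*$ be the least $K$ for which some estimator has error below $\theta$ with probability at least $2/3$, throughout $\mathcal U(\alpha,0)$.

**Corollary 2** *For $p^{-c}\le\alpha\le\alpha_0$,*

$$\log K^*\asymp\frac{(\log p)^s}{(\log(1/\alpha))^{s-1}}.$$

*The same holds for exact recovery of a shared graph whose edge weights have modulus at least $2\theta$. In particular, $K^*=\exp(\Theta((\log p)^s))$ for fixed $\alpha\le\alpha_0$.*

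*Proof* Theorem 1 gives the upper bound. The laws of $K$ samples from $\pi^0$ and $\pi^1$ differ in mass by at most $K\|P_{\pi^0}-P_{\pi^1}\|$. So Theorem 2 gives the lower bound. □

The mechanism is as follows. With $K$ samples, the distribution of a variance across contexts can be resolved only to about $1/\log K$. An individual edge of squared weight $\rho$ can be told from added noise only if the remaining variance is resolved to about $\rho/L$. An edge that passes for noise blurs that variance at the scale $\rho/A$, which conceals the next edge. Each further edge thus costs a factor $L/A$.

### 5.3 Non-identifiability

**Theorem 3** *Let $p^{-c}\le\alpha\le1/3$ and $\delta\ge C(A/L)^s$. There are populations $\pi^0,\pi^1\in\mathcal U(\alpha,\delta)$ with the shared graphs of Theorem 2 and with $P_{\pi^0}=P_{\pi^1}$.*

Theorems 1 and 3 locate the threshold for $\delta$ up to a constant factor.

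## 6 Proof of theorems

In Sects. 6.1–6.3, the constants are chosen in the order $c_1,C_1,\alpha_0,p_0$.

### 6.1 Lemma 1

*Proof* The case $l=0$ is immediate, so let $l\ge1$.

*The window.* Let $y\in\mathbb R$ and $w\in\mathbb C$, and put $Z=e^{6s|w|^2/\sigma^2}$. For real $y'$,

$$|e^{-(y+w-y')^2/\sigma^2}|\le e^{-(y-y')^2/2\sigma^2}\,e^{3|w|^2/\sigma^2}.\tag{5}$$

The kernel defining $\bar\psi$ integrates to one. Hence $\epsilon=\bar\psi(y+w)-\psi(y)$ satisfies

$$|\epsilon|\le\sqrt2\,e^{3|w|^2/\sigma^2}\,\mathbb E|\psi(y+\sigma\zeta)-\psi(y)|,\qquad\zeta\sim N(0,1).$$

This expectation is always at most $\sigma/\lambda$. It is at most $\eta$ if $|y|\le\lambda$ or $|y|\ge4\lambda$.

If $|\epsilon|\le\psi(y)/(8s)$, then $\bar\psi(y+w)^{2s}=\psi(y)^{2s}(1+\epsilon')$ with $|\epsilon'|\le1/2$, and so $|H(y+w)|\le1$. Otherwise $|\bar\psi(y+w)|\le(8s+1)|\epsilon|$. Altogether,

$$\begin{aligned}|H(y+w)|&\le1+C(\sigma/\lambda)^{2s}Z&&\text{for all }y,\\ |H(y+w)-1|&\le C\eta Z&&\text{for }|y|\le\lambda,\\ |H(y+w)|&\le C\eta Z&&\text{for }|y|\ge4\lambda.\end{aligned}\tag{6}$$

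*The identity.* By Eqs. (5) and (6), the entire function $F(x)=\Phi_\gamma(x/\mathrm iz)$ is bounded on $\mathbb C^p$ by a multiple of $e^{0.03|x|^2/M}$. For real $\nu$, a change of measure gives

$$\mathbb E\,e^{\nu t^TX}F(X)=e^{\nu^2t^T\Sigma t/2}\,\mathbb EF(X+\nu\Sigma t).$$

Both sides are entire in $\nu$. Setting $\nu=\mathrm iz$ gives Eq. (4).

*Products.* Let $Z_k$ be the value of $Z$ at $w=X_k/\mathrm iz$. Then $1\le Z_k\le e^{0.03X_k^2/M}$, so $\|\prod_{k\in U}Z_k\|_{L^8}\le2^{|U|}$ for every set $U$. Expanding the product, for any $\epsilon_k\ge0$ we get

$$\Big\|\prod_{k\in U}Z_k\prod_{k\notin U}(1+\epsilon_kZ_k)\Big\|_{L^8}\le2^{|U|}e^{2\sum_k\epsilon_k}.\tag{7}$$

By Eq. (6), the factor $H(b_k+X_k/\mathrm iz)$ has modulus at most $1+\epsilon_kZ_k$. Here $\epsilon_k=C\eta$ if $|b_k|\le\lambda$, and $\epsilon_k=C(\sigma/\lambda)^{2s}\le CL^{-s}$ otherwise. Since $|b|\le C$, the second case occurs at most $C/\lambda^2=O(L^{s-1})$ times. Thus $\sum_k\epsilon_k\le1$ for large $p$.

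By Eq. (5), a factor with $k\in T$ has modulus at most $e^{-b_k^2/2\sigma^2}Z_k$. Equations (6) and (7) now give

$$|a_\gamma|\le Ce^{-|b_T|^2/2\sigma^2}\ \text{ always},\qquad|a_\gamma|\le C\eta\ \text{ if }\|b\|_\infty\ge4\lambda.\tag{8}$$

*Part (a).* Since $|\Gamma|\le p^{2s}$, the terms with $\|b\|_\infty\ge4\lambda$ contribute $o(1)$. Let $\gamma,\gamma'$ be two of the other terms. Then

$$|\gamma-\gamma'|^2/M\le(\gamma-\gamma')^T\Sigma(\gamma-\gamma')\le8\lambda\sqrt{2s}\,|\gamma-\gamma'|.$$

This gives $|\gamma-\gamma'|<\tau_l$, so all these terms have the same support $T$. For this support, $b_T=\Sigma_{TT}(\gamma_T-\bar\gamma)$ with a fixed vector $\bar\gamma$. The first bound in Eq. (8) is therefore a Gaussian function of $\gamma_T$, of width at most $M\sigma$. Its sum over a lattice of mesh $\omega^{-1/2}\asymp\sigma$ is bounded.

*Part (b).* By Eqs. (6) and (7), the product of the $H$-factors is within $Cp\eta$ of 1 in $L^2$. So $a_\gamma$ is within $Cp\eta$ of

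$$\mathbb E\prod_{k\in T}e^{-(b_k-\mathrm iX_k/z)^2/\sigma^2}.$$

Diagonalize the covariance of $X_T/z$, whose eigenvalues $v$ are at most $\sigma^2/4$. The expectation becomes a product of terms

$$(1-2v/\sigma^2)^{-1/2}\exp\big(-\tilde b^2/(\sigma^2-2v)\big)\ge e^{-2\tilde b^2/\sigma^2},$$

where $\tilde b$ runs over the rotated coordinates of $b_T$. This proves (b).

*Part (c).* Equation (7), applied with $b=0$, bounds $\|\Phi_\gamma(X/\mathrm iz)\|_{L^4}$ by a constant. Also $\|e^{\mathrm izt^TX}\|_{L^4}\le e^{C\omega}$. Use Hölder's inequality, $|\Gamma|\le p^{2s}$ and $\omega_s\ge L$. □

### 6.2 Lemma 2

*Proof* Choose a column $j$ in which the shared parts differ by at least $\theta$. By symmetry, assume $\Omega_{S,jj}\ge\Omega'_{S,jj}$. Let $\mathcal N$ consist of $j$ and the supports of the two $j$th columns. Let $\beta$ be $\Omega_Se_j$ rounded to the nearest point of $(\delta_*\mathbb Z)^p$.

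Call a context *regular* if $\Omega_Ie_j$ vanishes on $\mathcal N$ and has at most $s$ nonzero entries. Under either population, irregular contexts have probability at most $(2d+2)\alpha$.

*Choice of level.* The $s+1$ intervals $[\tau_{l+1},\tau_l)$ are disjoint. In a regular context, one of them contains the modulus of no entry of $\Omega_Ie_j$. Hence there is a level $l$ for which, with $\pi$-probability at least $1/(2s+2)$, the context is regular and misses the $l$th interval. Call such contexts *good*. We use the index $(j,\mathcal N,l,\beta)$.

*Two analytic functions.* Put $\beta^\circ=\Omega e_j$. Since $t_j=\beta_j$ and $\Sigma\beta^\circ=e_j$,

$$q(t):=t^T\Sigma t-\beta_j=(t-\beta^\circ)^T\Sigma(t-\beta^\circ)+\beta_j-\beta_j^\circ .\tag{9}$$

In regular contexts of $\pi$ we have $|\beta_j-\beta^\circ_j|\le2\delta_*$. In regular contexts of $\pi'$ we have $\beta_j-\beta_j^\circ\ge-2\delta_*$, and some coordinate in $\mathcal N$ has $|t_k-\beta^\circ_k|\ge\theta-2\delta_*$. In the latter contexts, therefore, $q(t)\ge\theta^2/(8M)$ when $c_1$ is small. Define

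$$G(z)=\mathbb E_\pi\Big[\mathbf 1_{\text{regular}}\sum_\gamma e^{-z^2q(t)/2}a_\gamma(z)\Big],$$

and define $G'$ in the same way from $\pi'$. Both are analytic near the region

$$\mathcal D=\{\sqrt\omega\le|z|\le3\sqrt\omega,\ |\arg z|\le\pi/4\}.$$

On $\mathcal D$ we have $0\le\operatorname{Re}z^2\le9\omega$. Since $\omega\delta_*\le c_1A$, Lemma 1(a) gives

$$|G|,\ |G'|\le C\alpha^{-9c_1}\quad\text{on }\mathcal D.\tag{10}$$

*The value at $z_0=2\sqrt\omega$.* Since $\omega\ge A$, we have $|G'(z_0)|\le C\alpha^{\theta^2/(4M)}$. We next bound $\operatorname{Re}G(z_0)$ from below.

In a good context, form $\gamma^*\in\Gamma$ from $\Omega_Ie_j$ as follows. Delete the entries of modulus below $\tau_{l+1}$, and round the others away from zero. Then $t^*=\beta+\gamma^*$ satisfies

$$\omega|t^*-\beta^\circ|^2\le C(c_1A+1),\tag{11}$$

with $C$ depending only on $d$ and $s$.

If $l=0$, all terms in $G(z_0)$ are positive, and Eqs. (9) and (11) bound the terms of good contexts from below.

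Suppose $l\ge1$, and note that $b$ is a subvector of $\Sigma(t-\beta^\circ)$. If $\|b\|_\infty>\lambda$, then Eq. (9) gives $q(t)\ge\lambda^2/M-2\delta_*$, so $e^{-2\omega q(t)}\le\alpha^{-4c_1}\eta$. If $\|b\|_\infty\le\lambda$, Lemma 1(b) applies. Thus in every regular context, the real part of the sum is at least

$$\sum_{\gamma:\ \|b\|_\infty\le\lambda}e^{-2\omega q(t)-2|b|^2/\sigma^2}-p^{-2}.$$

For large $C_1$, Eq. (11) shows that $\gamma^*$ occurs in this sum in a good context.

In both cases we obtain $\operatorname{Re}G(z_0)\ge c\,\alpha^{C_*c_1}-p^{-2}$, where $C_*$ depends only on $(d,s,M)$. Taking $c_1$ and then $\alpha_0$ small gives

$$|G(z_0)-G'(z_0)|\ge c\,\alpha^{C_*c_1}.\tag{12}$$

*Conclusion.* Suppose $D(P_\pi,P_{\pi'})\le\alpha$. On $R_l$ the number $z^2$ is imaginary, so $|e^{z^2\beta_j/2}|=1$ and $|e^{-z^2q(t)/2}|=1$. By Lemma 1(a), irregular contexts contribute at most $C\alpha$ there. Equation (4) then gives $|G-G'|\le C\alpha$ on $R_l$.

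Let $\kappa_0>0$ be the harmonic measure of $R_l\subset\partial\mathcal D$ seen from $z_0$. By scaling, it is an absolute constant. The two-constants theorem (Ransford 1995) says that an analytic function bounded by $m_1$ on $R_l$ and by $m_2$ on $\mathcal D$ is bounded by $m_1^{\kappa_0}m_2^{1-\kappa_0}$ at $z_0$. With Eq. (10), this gives

$$|G(z_0)-G'(z_0)|\le C\alpha^{\kappa_0-9c_1}.$$

This contradicts Eq. (12) when $(C_*+9)c_1<\kappa_0$ and $\alpha_0$ is small. □

### 6.3 Theorem 1 and Corollary 1

*Proof* Fix an index. The function $z\mapsto\int f_z\,d(\hat P-P_\pi)$ is analytic on the annulus in Eq. (3). By Cauchy's formula, its supremum on $R_l$ is at most $C$ times its mean modulus on the two boundary circles. By Lemma 1(c), the expected supremum is at most $e^{C\omega_s}/\sqrt K$.

There are at most $e^{C\omega_s}$ indices. For $K\ge e^{C'\omega_s}$ with $C'$ large, Markov's inequality gives $D(\hat P,P_\pi)<\alpha/2$ with probability at least $1-1/p$. On this event step 2 of Algorithm 1 succeeds, and $D(P_{\hat\pi},P_\pi)<\alpha$. Lemma 2 then bounds the error. Finally, $\omega_s=C_1^sL^s/A^{s-1}$ and $\delta_*=c_1(A/C_1L)^s$.

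For Corollary 1, take $c_1\le\tau^2$. Every regular context then misses $[\tau_2,\tau_1)$. So level 1 alone suffices, and $\omega_1=C_1L$ replaces $\omega_s$. □

### 6.4 Theorems 2 and 3

Put $m=\lceil L\rceil$, $r=\lceil A\rceil$ and $\Delta=4\theta$. We may assume $\alpha\ge p^{-1/4}$. For a compactly supported signed measure $f$ on $\mathbb R$, write

$$\tilde f(u)=\int e^{-au^2/2}f(da).$$

This transform turns convolution into multiplication. For $f\in C^k_c$, integration by parts gives

$$u^{2k}\tilde f=2^k\,\widetilde{f^{(k)}}.\tag{13}$$

Let $B_{n,\rho}$ be the law of a sum of $n$ independent uniform variables on $[0,\rho/n]$. For $k\le n$, its $k$th derivative has mass at most $(2n/\rho)^k$.

#### 6.4.1 A low-pass filter

Fix an even Schwartz function $V$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $V_\xi(a)=\xi V(\xi a)$. Bernstein's inequality (Boas 1954) gives $\|V_\xi^{(k)}\|_1\le(2\xi)^k\|V\|_1$.

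We also need Jackson's inequality, in the mass norm or in the supremum norm of a Banach-valued function:

$$\|\phi-V_\xi*\phi\|\le C(C/\xi)^n\|\phi^{(n)}\|.\tag{14}$$

To prove it, take a probability density $W$ with finite first moment and Fourier support in $[-1,1]$. Then $\|\phi-W_\xi*\phi\|\le(C/\xi)\|\phi'\|$, and $[0]-V_\xi=([0]-V_\xi)*([0]-W_\xi)^{*n}$.

Let $\kappa=1/(8s)$ and $n=\lfloor c_2\xi\rfloor$, where $c_2$ is small and depends only on $s$. Let $\phi$ be a compactly supported signed measure, and let $I$ be the convex hull of its support. Convolve the indicator of the $\kappa/2$-neighborhood of $I$ with the centered version of $B_{n+1,\kappa}$. The result $\chi$ takes values in $[0,1]$, equals 1 on $I$, and vanishes outside the $\kappa$-neighborhood of $I$. Moreover

$$|\chi^{(k)}|\le(2(n+1)/\kappa)^k\le\xi^k\qquad(k\le n).$$

Define $\mathcal F_\xi\phi=\chi\cdot(V_\xi*\phi)$. This operation commutes with translations. Let $\varphi_a$ denote the $N(0,a)$ density.

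**Lemma 3** *Assume $n\ge m$.*

*(a) $\|(\mathcal F_\xi\phi)^{(k)}\|_1\le\|V\|_1\|\phi\|(3\xi)^k$ for $0\le k\le m$.*

*(b) If $\phi=f*B_{r,\rho}$, then $\|\phi-\mathcal F_\xi\phi\|\le C\|f\|\,(Cr/\rho\xi)^r$.*

*(c) If $3/4\le a_0\le1$, then $\|\varphi_{a_0}-\int\varphi_a\,(\mathcal F_\xi[a_0])(a)\,da\|_1\le Ce^{-n}$.*

*Proof* Part (a) is the Leibniz rule. Part (b) follows from Eq. (14), because $\phi-\mathcal F_\xi\phi=\chi(\phi-V_\xi*\phi)$.

For (c), note that $\|\varphi_{a'}\|_1\le2$ for complex $a'$ within $1/4$ of $[1/2,2]$. Cauchy's estimate gives $\|\partial_a^k\varphi_a\|_1\le2\cdot4^kk!$ on $[1/2,2]$. So the $L^1$-valued function $a\mapsto\chi(a)\varphi_a$ has $n$th derivative at most $2(Csn)^n$, with $C$ absolute. Apply Eq. (14) to this function at $a_0$. The error is at most $C(Csn/\xi)^n\le Ce^{-n}$. □

#### 6.4.2 Erasing one edge

Split the nodes $3,\dots,p$ into $s$ blocks of size $N=\lfloor(p-2)/s\rfloor$. Leftover nodes are independent standard normal variables.

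Let $g$ be the density of $[1]*B_{m+2,1}$. It is $C^m$ and supported on $[1,2]$, with $\|g^{(k)}\|_1\le(4m)^k$ for $k\le m$. For $1\le k<m$, put $g_k(v)=(v^kg(v))^{(k)}$. Then $\int g_k=0$ and $\|g_k\|_1\le(9m)^k$. So we can write

$$g_k=\tfrac12\|g_k\|_1(g_k^+-g_k^-)$$

with probability densities $g_k^\pm$ on $[1,2]$. Call these $2(m-1)$ densities *types*.

Let $Q=\lfloor\alpha N/(16m)\rfloor\ge p^{0.7}$. The variances $v_j$ in a block are drawn as follows.

- One *special* node has variance $v_*\sim g$.
- For each type, an independent number of nodes, uniform on $\{1,\dots,Q\}$, draw their variances independently from that type.
- All other nodes have variance 1.
- The positions are uniformly permuted.

At most $\alpha N/4$ nodes have a variance other than 1.

Let $\Pi_\phi$ be the law of the variance vector when $g$ is replaced by $\phi$ at the special node. It is linear in $\phi$. Changing $\phi$ from $[1]$ to a type only adds one to a uniform count, so it changes the law by mass at most $2/Q$. Hence

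$$\|\Pi_{g_k}\|\le2\|g_k\|_1/Q.\tag{15}$$

Given the variances, let the variables of the block be independent centered Gaussians. For a probability law $J$ on $[0,\rho]$, draw $w\sim J$ and a uniform sign. The joint characteristic function of $\pm\sqrt{w/v_*}\,X_*$ and the block is

$$\Psi_J(u,t)=\mathbb E\Big[e^{-wu^2/2}\cosh(\sqrt{wv_*}\,ut_*)\prod_je^{-v_jt_j^2/2}\Big].$$

Write $\Psi_0$ for the case $J=[0]$.

**Lemma 4** *There is an absolute constant $c_3>0$ with the following property. Suppose that $f\in C_c^m$ has $\|f^{(k)}\|_1\le F(3\xi)^k$ for $k\le m$, and that $\rho\xi\le c_3L$. Then*

$$\tilde f\,\Psi_J-\widetilde{f*J}\;\Psi_0$$

*is a signed mixture, of mass at most $Fp^{-1/2}$, of functions*

$$\exp\Big(-\frac{au^2}2-b\,u\,t_{j_0}-\sum_j\frac{v_jt_j^2}2\Big)$$

*with $a\in\operatorname{supp}f+[0,\rho]$, $|b|\le\sqrt{2\rho}$ and all $v_j\in[1,2]$.*

*Proof* It suffices to treat $J=[w]$. By Taylor's formula,

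$$\cosh(\sqrt{wv}\,ut_*)-1=\sum_{k=1}^{m-1}\frac{(wv)^k(ut_*)^{2k}}{(2k)!}+(ut_*)^{2m}\int_0^{\sqrt{2w}}\frac{(\sqrt{wv}-b)_+^{2m-1}}{(2m-1)!}\cosh(but_*)\,db .$$

Multiply by $\tilde f(u)e^{-wu^2/2}\prod_je^{-v_jt_j^2/2}$ and average over the block, with $v=v_*$. Then apply Eq. (13) in both $a$ and $v$.

The $k$th term becomes the mixture with $b=0$ whose mixing measure is

$$\frac{(4w)^k}{(2k)!}\,(f^{(k)}*[w])\otimes\Pi_{g_k}.$$

By Eq. (15), these terms have total mass at most

$$\frac{2F}Q\sum_{k\ge1}\frac{(108\rho\xi m)^k}{(2k)!}\le\frac{2F}Qe^{\sqrt{108\rho\xi m}}\le2Fp^{-0.6}$$

when $c_3$ is small.

In the remainder, $f$ is replaced by $4^mf^{(m)}$. For each $b$, the weight on $v$ becomes

$$\partial_v^m\big[g(v)(\sqrt{wv}-b)_+^{2m-1}\big]/(2m-1)! .$$

The truncated power is $C^m$. By Cauchy's estimate on discs of radius $1/2$, its $k$th derivative on $[1,2]$ is at most $(2m)^k(3\sqrt\rho)^{2m-1}$ for $k\le m$. The factor $\cosh(but_*)$ is the average of $e^{\pm but_*}$. So the remainder is a mixture of the required form, of mass at most

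$$F(12\xi)^m(6m)^m\frac{(3\sqrt\rho)^{2m}}{(2m-1)!}\le F\Big(\frac{C\rho\xi}m\Big)^m\le\frac Fp$$

when $c_3$ is small. □

#### 6.4.3 The two populations

*Scales.* For a large constant $C_3$, define

$$\rho_s=\Delta,\qquad\xi_l=c_3L/\rho_l,\qquad\rho_{l-1}=C_3r/\xi_l\qquad(l=s,\dots,1).$$

For $\alpha\ge p^{-c}$ we have $\rho_0\le\dots\le\rho_s$, and

$$\xi_1\asymp L^s/A^{s-1},\qquad\rho_0\asymp(A/L)^s .$$

Take $\theta_0$ so small that $\Delta\le\min\{c_2c_3/3,\ 1/(32s)\}$. Then Lemma 3 applies at every $\xi_l$.

*Configurations.* Put $Y=(X_1+X_2)/\sqrt2$. Let $Y'=(X_1-X_2)/\sqrt2$ be standard normal and independent of everything else. A *configuration* is a centered Gaussian law with the following properties:

- $\operatorname{Var}Y\in[1/2,2]$;
- $X_3,\dots,X_p$ are independent, with variances in $[1,2]$;
- at most one node per block is correlated with $Y$, and its covariance with $Y$ has modulus at most $\sqrt{2\Delta}$.

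The eigenvalues of a configuration lie in $[1/4,9/4]$, so (C1) holds.

*Typical contexts.* For $h\in\{0,1\}$, put

$$\mu^h=[1-h\Delta]\ \text{ for Theorem 2},\qquad\mu^h=[1-h\Delta]*B_{r,\rho_0}\ \text{ for Theorem 3}.$$

Let $J_l=B_{r,\rho_l}$ for $l<s$, and let $J_s=[h\Delta]$. Draw the $s$ blocks independently, using $J_l$ in block $l$, and draw $v_0\sim\mu^h$. Set

$$Y=\sqrt{v_0}\,\zeta+\sum_{l=1}^s\gamma_lX_{*l},\qquad\gamma_l=\pm\sqrt{w_l/v_{*l}},$$

where $\zeta$ is an independent standard normal variable. Let $P^h$ be the resulting mixture of configurations. Omitting the factor of $Y'$ and the leftover nodes, its characteristic function is $\tilde\mu^h\prod_l\Psi_{J_l}$, with each $\Psi$ evaluated on its own block.

The precision matrix of such a context has the quadratic form

$$y'^2+\frac1{v_0}\Big(y-\sum_l\gamma_lx_{*l}\Big)^2+\sum_{j\ge3}\frac{x_j^2}{v_j}.\tag{16}$$

Take as shared part

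$$\Omega_S^h=I+\frac{h\Delta}{2(1-\Delta)}(e_1+e_2)(e_1+e_2)^T .$$

For $h=1$ its only edge has weight at least $2\theta$. For Theorem 2, the $\{1,2\}$ block of Eq. (16) equals that of $\Omega_S^h$. For Theorem 3, the difference has norm at most $2\rho_0$, and we assign it to $\Omega_E$. All remaining differences form $\Omega_I$.

Rows 1 and 2 of $\Omega_I$ have at most $s$ nonzero entries. Any other row has at most one, unless its node is special, which has probability at most $1/N$. Each entry is nonzero with probability at most $\alpha/4$. Hence (C3) holds with $\alpha/4$ in place of $\alpha$.

*Erasing all the edges.* Define

$$f_1=\mathcal F_{\xi_1}\mu^h,\qquad f_{l+1}=\mathcal F_{\xi_{l+1}}(f_l*J_l)\quad(l<s).$$

By Lemma 3(a), $\|f_l^{(k)}\|_1\le\|V\|_1^s(3\xi_l)^k$ for $k\le m$. Starting from $\tilde\mu^h\prod_l\Psi_{J_l}$, make the following replacements.

1. Replace $\mu^h$ by $f_1$. For Theorem 2, this changes the law by mass at most $Ce^{-c_2\xi_1}$. This follows from Lemma 3(c), since convolution with a probability law does not increase mass. For Theorem 3, Lemma 3(b) shows that the change is a signed mixture of configurations, of mass at most $C(C/C_3)^r$.
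2. For $l=1,\dots,s$ in turn, replace $\tilde f_l\Psi_{J_l}$ by $\widetilde{f_l*J_l}\,\Psi_0$. By Lemma 4, the change is a signed mixture of mass at most $\|V\|_1^sp^{-1/2}$. If $l<s$, then also replace $f_l*J_l$ by $f_{l+1}$. By Lemma 3(b), this change is a signed mixture of mass at most $C(C/C_3)^r$.

The other blocks only multiply each change by probability mixtures, so they do not increase its mass. Throughout, the variance of $Y$ lies in $[1-\Delta-s\kappa,\ 1+s\kappa+(s+1)\Delta]\subset[1/2,2]$. Thus all the signed mixtures are mixtures of configurations. There are at most $2s$ of them for each $h$. Since $r\ge A$ and $\alpha\ge p^{-1/4}$, each has mass at most $\alpha/(16s)$ once $C_3$ and $p$ are large.

The process ends at $\widetilde{f_s*J_s}\prod_l\Psi_0$. The function $f_s$ for $h=1$ is the translate by $-\Delta$ of the one for $h=0$, and $J_s=[h\Delta]$ undoes this translation. So the endpoint is the same for both values of $h$. Therefore

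$$P^0-P^1=P_\nu+R,$$

where $\nu$ is a signed measure on configurations with $\|\nu\|\le\alpha/4$, and $P_\nu$ is its mixture. For Theorem 2, $\|R\|\le Ce^{-c_2\xi_1}$. For Theorem 3, $R=0$.

*Completing the populations.* Write $\nu=\nu^+-\nu^-$. Add $\nu^-$ to the typical contexts of $h=0$, add $\nu^+$ to those of $h=1$, and normalize. This defines $\pi^0$ and $\pi^1$. In the added contexts, put $\Omega_I=\Omega-\Omega_S^h$ and $\Omega_E=0$. These contexts have probability at most $\alpha/4$, so (C3) holds.

Before normalization, the two laws differ by $R$ and each has mass at least 1. Hence

$$\|P_{\pi^0}-P_{\pi^1}\|\le2\|R\| .$$

Every configuration has a precision matrix of the form (16), so no node has more than $s+1$ individual edges. Since $\xi_1\asymp L^s/A^{s-1}$ and $\rho_0\asymp(A/L)^s$, both theorems follow. □

## 7 Conclusions

One sample per context is enough to learn the shared part of the SIMULE model, but the number of contexts required is $\exp(\Theta((\log p)^s))$. The shared weights must also agree to within order $(\log p)^{-s}$. Both statements are sharp up to constants, and we have given their dependence on $\alpha$.

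The results are information-theoretic. The constants are large, the upper bound assumes that $\alpha$ is small, and $d$ and $s$ are fixed. An efficient version of SOLO and the case of growing sparsity remain open.
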